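\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\title{A Short Proof of Qadeer's Reduction of\\ Sequential Consistency to Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\cons}{\mathit{Constrain}}
\newcommand{\chk}{\mathit{Check}}
\newcommand{\first}{\mathit{first}}
\newcommand{\least}{\mathit{least}}
\newcommand{\ev}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\begin{document}
\maketitle

\begin{abstract}
A shared memory is sequentially consistent if each of its executions can be
explained by interleaving the processors on a single serial memory. Qadeer
gave a test for this property on finite-state systems that are causal, data
independent, and symmetric in processors and locations. For $n$ processors and
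$m$ locations, the test consists of $\min(n,m)$ model checking problems over
the values $0,1,2$. It succeeds exactly when every execution, over any number
of values, has an explanation that keeps the writes to each location in
temporal order.

We give a short, self-contained proof of this theorem, with the same
assumptions and the same automata. A greedy scheduler either serializes an
execution or deadlocks, and the circular wait in a deadlock is the pattern
that the automata detect.
\end{abstract}

\section{Introduction}

Sequential consistency \cite{Lam79} lets a programmer reason about a
multiprocessor as though the processors took turns using one memory. Whether a
finite-state protocol provides this guarantee is undecidable in general
\cite{AMP96}. Qadeer \cite{Qad01,Qad03} showed that model checking can
nevertheless establish it for many protocols. He assumes that the protocol does
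not invent data values (causality), does not inspect them (data independence),
and treats all processors alike and all locations alike (symmetry). His test is
sound for sequential consistency. It is complete relative to the \emph{simple
witness}, which orders the writes to each location by their time of occurrence.

Qadeer's proof starts from a relation on the events at a location, defined by
three clauses. Case analyses over these clauses show that the relation is a
partial order, that it is nearly total, and that it captures seriality. A
minimal-counterexample argument then reduces an arbitrary cycle of constraints
to a \emph{nice} cycle, which has at most one edge for each processor and each
location. Further case analyses handle symmetry and the translation between
nice cycles and automata.

We replace these steps by two observations. The first is that a nice cycle can
be obtained directly. When a greedy attempt to serialize an execution gets
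stuck, each unfinished processor waits for one location, and each unfinished
location waits for one processor. A cycle of this map is already nice, so no
cycle has to be shortened. The second is that the three clauses amount to
comparing one number, the \emph{rank} of an event, and that the automata test
whether a rank is at most, or at least, a threshold. Both directions of the
translation then follow from the same pair of inequalities. The proof invokes
no result from \cite{Qad01} or elsewhere.

Sections~\ref{sec:systems}--\ref{sec:sc} recall the setting.
Section~\ref{sec:witness} introduces ranks, Section~\ref{sec:nice} gives the
scheduling argument, and Section~\ref{sec:sym} applies symmetry.
Section~\ref{sec:mc} proves the main results, Theorems~\ref{thm:reduction}
and~\ref{thm:main}. Sections~\ref{sec:related} and~\ref{sec:concl} discuss
earlier work and the role of the assumptions.

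\section{Shared-memory systems}
\label{sec:systems}

The model and all four assumptions are those of \cite{Qad01}. Fix $n,m\ge1$. A
\emph{memory event} is a read $\ev{R,i,j,d}$ or a write $\ev{W,i,j,d}$, with
processor $i\in\{1,\dots,n\}$, location $j\in\{1,\dots,m\}$ and integer value
$d\ge0$. Every location initially holds $0$.

For each $v\ge1$, the \emph{memory system} $S(n,m,v)$ is a regular language
over internal events and memory events with values in $\{0,\dots,v\}$. Deleting
the internal events from one of its words gives a \emph{trace} of $S(n,m,v)$.
An unqualified ``trace'' is a trace of $S(n,m,v)$ for some $v$. We identify the
events of a trace $\tau$ with their positions $1,\dots,|\tau|$, so $e<f$ means
that $e$ occurs before $f$.

\section{Causality and data independence}
\label{sec:data}

\begin{assumption}[Causality]
\label{a:causal}
If a trace contains a read of a nonzero value, then it contains a write of that
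value to the same location.
\end{assumption}

A trace is \emph{unambiguous} if the values written to each location are
nonzero and pairwise distinct. A \emph{renaming} of a trace is obtained by
replacing each value $d$ at each location $j$ by $\lambda(j,d)$, for some
function $\lambda$ with $\lambda(j,0)=0$ for all $j$.

\begin{assumption}[Data independence]
\label{a:data}
For every $v\ge1$, the traces of $S(n,m,v)$ are exactly the renamings, with
values in $\{0,\dots,v\}$, of the unambiguous traces.
\end{assumption}

\section{Sequential consistency}
\label{sec:sc}

A \emph{schedule} of a trace is a listing of its events that keeps the events
of each processor in their original order. It is \emph{serial} if each read has
the value of the last write to its location listed before it, or the value $0$
if there is no such write. It is \emph{simple} if it keeps the writes to each
location in their original order. A trace is \emph{sequentially consistent} if
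it has a serial schedule, and a system is sequentially consistent if all its
traces are.

\section{Witness}
\label{sec:witness}

Let $\tau$ be an unambiguous trace. The \emph{source} $s(e)$ of an event $e$ is
$0$ if $e$ has value $0$. Otherwise it is the position of the unique write with
the same location and value as $e$, which exists by Assumption~\ref{a:causal}.
In particular, a write is its own source. The \emph{rank} of $e$ is
\[
r(e)=\begin{cases}
s(e) & \text{if $e$ is a write,}\\
s(e)+\tfrac12 & \text{if $e$ is a read.}
\end{cases}
\]
Every rank is a positive multiple of $\frac12$.

The \emph{constraint graph} $G(\tau)$ has an edge from $e$ to $f$ if they have
the same processor and $e<f$, or if they have the same location and
$r(e)<r(f)$. This is Qadeer's graph for the simple witness. Indeed, his three
clauses for an edge at a location are that $s(e)=s(f)$ with $e$ a write and $f$
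a read, that $0=s(e)<s(f)$, and that $0<s(e)<s(f)$. Their disjunction is
$r(e)<r(f)$.

Call a schedule \emph{sorted} if it lists the events at each location in
nondecreasing order of rank.

\begin{lemma}
\label{lem:sorted}
Under Assumption~\ref{a:causal}, a schedule of an unambiguous trace is simple
and serial iff it is sorted.
\end{lemma}

\begin{proof}
Let $w_1<\dots<w_t$ be the writes to a location. Partition its reads into sets
$R_0,R_1,\dots,R_t$ with sources $0,w_1,\dots,w_t$. Since the written values
are distinct and nonzero, both conditions say that, for every location, the
schedule lists its events as
\[
R_0,\ w_1,\ R_1,\ \dots,\ w_t,\ R_t,
\]
in any order within each set of reads.
\end{proof}

\section{Nice cycles from deadlock}
\label{sec:nice}

Indices are taken cyclically in $\{1,\dots,k\}$. A \emph{$k$-nice cycle} of an
unambiguous trace is a sequence of events $x_1,y_1,\dots,x_k,y_k$ such that,
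for some distinct processors $p_1,\dots,p_k$, some distinct locations
$l_1,\dots,l_k$, and all $i$,
\begin{enumerate}
\item[(N1)] $x_i$ and $y_i$ belong to processor $p_i$, and $x_i<y_i$;
\item[(N2)] $y_{i-1}$ and $x_i$ are at location $l_i$, and $r(y_{i-1})<r(x_i)$.
\end{enumerate}
Such a sequence is a cycle of $G(\tau)$, and $1\le k\le\min(n,m)$. Note that
(N1) alone forces the $2k$ events to be distinct.

\begin{lemma}
\label{lem:deadlock}
Under Assumption~\ref{a:causal}, every unambiguous trace has a sorted schedule
or a nice cycle.
\end{lemma}

\begin{proof}
We build a schedule from left to right. Call a processor or location
\emph{active} if it still has unscheduled events. For an active processor $p$,
let $\first(p)$ be its earliest unscheduled event. Call an unscheduled event
\emph{ready} if no unscheduled event at its location has smaller rank. As long
as some $\first(p)$ is ready, append it to the schedule. If this exhausts the
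events, we have a sorted schedule.

Otherwise some events remain and no $\first(p)$ is ready. At each active
location $l$, choose a ready event $\least(l)$. Consider the map
\[
p\ \mapsto\ \text{the location of }\first(p),\qquad
l\ \mapsto\ \text{the processor of }\least(l).
\]
It sends the finite nonempty set of active processors and locations into
itself, so it has a cycle. Name the distinct members of this cycle so that
$p_i\mapsto l_i\mapsto p_{i-1}$ for $1\le i\le k$, and put
\[
x_i=\first(p_i),\qquad y_{i-1}=\least(l_i).
\]
Every $y_i$ is ready and no $x_i$ is. The events $y_{i-1}$ and $x_i$ are both
at $l_i$, so $r(y_{i-1})<r(x_i)$. The event $y_i$ is an unscheduled event of
$p_i$ other than $\first(p_i)$, so $x_i<y_i$.
\end{proof}

\begin{example}
The faulty protocol in \cite[Section~8]{Qad01} has the trace
\[
\ev{W,1,1,1}\ \ev{R,1,2,0}\ \ev{W,2,2,1}\ \ev{R,2,1,0},
\]
with ranks $1,\frac12,3,\frac12$. The scheduler is stuck at once. Processor~1
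waits for location~1, which waits for processor~2, which waits for location~2,
which waits for processor~1. The resulting $2$-nice cycle is $1,2,3,4$.
\end{example}

\section{Symmetry reduction}
\label{sec:sym}

\begin{assumption}[Processor symmetry]
\label{a:proc}
For every $v$, the set of traces of $S(n,m,v)$ is closed under permutations of
the processors.
\end{assumption}

\begin{assumption}[Location symmetry]
\label{a:loc}
For every $v$, the set of traces of $S(n,m,v)$ is closed under permutations of
the locations.
\end{assumption}

A nice cycle is \emph{canonical} if $p_i=l_i=i$ for all $i$.

\begin{lemma}
\label{lem:sym}
Under Assumptions~\ref{a:causal}, \ref{a:proc} and~\ref{a:loc}, if some
unambiguous trace has a $k$-nice cycle, then some unambiguous trace has a
canonical $k$-nice cycle.
\end{lemma}

\begin{proof}
Apply permutations that send each $p_i$ to $i$ and each $l_i$ to $i$. The
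result is an unambiguous trace in which every event has the same position,
source and rank as before.
\end{proof}

\section{Model checking memory systems}
\label{sec:mc}

Fix $1\le k\le\min(n,m)$. In a trace of $S(n,m,2)$, call an event \emph{high}
if its value is $1$ or $2$, and \emph{low} if its value is $0$ or it is a write
of $1$. Thus a write of $1$ is both high and low. Qadeer's automata
\cite[Figures~2 and~3]{Qad01} accept under the following conditions.
\begin{itemize}
\item $\cons_k(j)$, for $1\le j\le m$: the successive values written to
location $j$ form a word in $0^*\cup0^*12^*$ if $j\le k$, and in $0^*$ if
$j>k$.
\item $\chk_k(i)$, for $1\le i\le k$: processor $i$ has a high event at
location $i$ and a strictly later low event at location $i+1$ (location $1$ if
$i=k$).
\end{itemize}
A trace of $S(n,m,2)$ is \emph{$k$-bad} if all $m+k$ automata accept it.

We connect these conditions to ranks. Let $\tau$ be unambiguous, and let
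$c=(c_1,\dots,c_k)$, where $c_j$ is a write to location $j$. Define $\tau_c$ by
changing the values in $\tau$ as follows. An event $e$ at a location $j\le k$
gets the value $0$, $1$ or $2$ according as $s(e)<c_j$, $s(e)=c_j$ or
$s(e)>c_j$. All other events get the value $0$. By the definition of rank,
every event $e$ at a location $j\le k$ satisfies
\begin{equation}
\label{eq:cut}
e\text{ is low in }\tau_c\iff r(e)\le c_j,
\qquad
e\text{ is high in }\tau_c\iff c_j\le r(e).
\end{equation}
Here and below, sources and ranks are those of $\tau$.

\begin{theorem}[{\cite[Theorem~8.1]{Qad01}}]
\label{thm:reduction}
Under Assumptions~\ref{a:causal} and~\ref{a:data}, some unambiguous trace has a
canonical $k$-nice cycle iff $S(n,m,2)$ has a $k$-bad trace.
\end{theorem}

\begin{proof}
($\Rightarrow$) Let $x_1,y_1,\dots,x_k,y_k$ be a canonical nice cycle of
$\tau$, and put $c_i=s(x_i)$. By (N2),
\[
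0<r(y_{i-1})\le r(x_i)-\tfrac12\le c_i\le r(x_i).
\]
In particular $c_i\ne0$, so $c_i$ is a write to location $i$. The source of an
event depends only on its location and value, and is $0$ for the value $0$.
Hence $\tau_c$ is a renaming of $\tau$, and so a trace of $S(n,m,2)$ by
Assumption~\ref{a:data}. It satisfies every $\cons_k(j)$ by construction.
By~\eqref{eq:cut}, each $x_i$ is high and each $y_i$ is low, so it satisfies
every $\chk_k(i)$.

($\Leftarrow$) Let $\tau'$ be $k$-bad, and let $x_i<y_i$ be the high and low
events required by $\chk_k(i)$. They satisfy (N1) with $p_i=i$, and so are
distinct. By Assumption~\ref{a:data}, $\tau'$ is a renaming of an unambiguous
trace $\tau$. Thus each event has the same value in $\tau'$ as its source, or
the value $0$ if its source is $0$. Since $x_i$ is high, some write to location
$i$ is nonzero in $\tau'$. By $\cons_k(i)$, one write $c_i$ to that location
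has value $1$, the earlier ones have value $0$, and the later ones have value
$2$. All writes to locations $j>k$ have value $0$. Therefore $\tau'=\tau_c$,
and \eqref{eq:cut} gives
\[
r(y_{i-1})\le c_i\le r(x_i).
\]
Only one event has rank $c_i$, namely the write $c_i$, whereas $y_{i-1}\ne
x_i$. So $r(y_{i-1})<r(x_i)$, which is (N2) with $l_i=i$.
\end{proof}

The next theorem contains both the soundness of the test
\cite[Corollary~7.6 with Theorem~8.1]{Qad01} and its completeness for the
simple witness.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{a:causal}--\ref{a:loc}, the following are equivalent.
\begin{enumerate}
\item[(a)] $S(n,m,2)$ has no $k$-bad trace for any $1\le k\le\min(n,m)$.
\item[(b)] For every $v\ge1$, every trace of $S(n,m,v)$ has a simple serial
schedule.
\item[(c)] $G(\tau)$ is acyclic for every unambiguous trace $\tau$.
\end{enumerate}
In particular, (a) implies that $S(n,m,v)$ is sequentially consistent for
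every $v$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). By Theorem~\ref{thm:reduction} and Lemma~\ref{lem:sym}, no
unambiguous trace has a nice cycle. By Lemmas~\ref{lem:deadlock}
and~\ref{lem:sorted}, each has a simple serial schedule. That schedule stays
simple and serial under renaming, because renaming fixes $0$ and keeps equal
values at a location equal. By Assumption~\ref{a:data}, this covers every
trace.

(b)$\Rightarrow$(c). By Lemma~\ref{lem:sorted}, $\tau$ has a sorted schedule,
and every edge of $G(\tau)$ points forward in it.

(c)$\Rightarrow$(a). By Theorem~\ref{thm:reduction}, a $k$-bad trace would give
a cycle in some $G(\tau)$.
\end{proof}

The automaton $\chk_k(i)$ has three states. The automaton $\cons_k(j)$ has two
states if $j\le k$ and one otherwise. Given a finite automaton for $S(n,m,2)$,
condition~(a) is therefore decided by $\min(n,m)$ emptiness checks, of which
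the $k$-th multiplies the number of states by at most $6^k$. This is Qadeer's
algorithm, with his bound.

\section{Related work}
\label{sec:related}

The closest work is Qadeer's. The theorems, the automata, canonical nice
cycles, the use of symmetry and the three-valued renaming $\tau_c$ are all his.
Our comparisons and statement numbers refer to the preprint \cite{Qad01} rather
than the journal version \cite{Qad03}. His Lemmas~5.1 and~5.2 and
Lemmas~7.1--7.4 need no counterparts once the order at a location is expressed
by ranks. The scheduler replaces the cycle shortening of his Theorem~6.1 and at
the same time constructs the serial order. His Theorem~5.3 also treats
witnesses that are not simple, a generality that the algorithm does not use and
that we omit. Equation~\eqref{eq:cut} replaces the case analyses in both
directions of his Theorem~8.1.

The other ingredients also have precedents. Restricting attention to cycles
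that meet each processor and location only briefly goes back to the critical
cycles of Shasha and Snir \cite{SS88}. Gibbons and Korach \cite{GK97} use a
constraint graph to test a single execution when the sources of reads and the
order of writes are given. The order that ranks encode is now known as the
extended coherence order \cite{LVK17}, and logical timestamps are a familiar
way to order memory events \cite{PSCH98}. The scheduler is a form of
topological sorting \cite{Kah62}, and its analysis is the classical
circular-wait argument for processes and resources \cite{Hol72}. Our
contribution is the proof of Qadeer's theorem that results from combining them.

Data independence as a verification technique is due to Wolper \cite{Wol86}.
Bingham \emph{et al.} \cite{BCH04} verify sequential consistency for an
unbounded number of locations, under assumptions like those above together with
syntactic restrictions on the protocol. Bouajjani \emph{et al.} \cite{BEGH17}
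use data independence and finite observers to verify causal consistency.

\section{Conclusions}
\label{sec:concl}

Each assumption has a separate role in the proof. Causality gives every event
of an unambiguous trace a rank. Data independence transfers schedules from
unambiguous traces to all traces, and lets three values record how ranks
compare with a threshold. Symmetry serves only to renumber the processors and
locations of a deadlock.

The scope of the test is unchanged. A $k$-bad trace refutes the simple witness,
but the system may still be sequentially consistent under another order of its
writes.

\end{document}
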